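# Implicit Lagrangian for Uniquely Solvable Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Lagrangian, with any parameter $\alpha>1$, of the generalized nonlinear complementarity problem (GNCP) over a symmetric cone. We prove that a stationary point solves GNCP whenever the problem linearized at that point has at most one solution for every choice of its constant terms. No weaker condition on the Jacobians alone is sufficient. The sufficiency extends to nonsmooth mappings whose directional derivatives are continuous in the direction. For mappings that are only continuous, we prove that a local minimizer solves GNCP if every constant shift of the two mappings leaves at most one solution in a fixed neighborhood of that point. No monotonicity is assumed.

## 1 Introduction

Let $V$ be an $n$-dimensional Euclidean space and let $K\subset V$ be a symmetric cone, that is, a self-dual closed convex cone whose linear automorphisms act transitively on its interior. The nonnegative orthant, second-order cones, positive semidefinite cones and their products are examples. Given $E,F:V\to V$, the generalized nonlinear complementarity problem asks for $x\in V$ with

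$$[\text{GNCP}]\qquad E(x)\in K,\quad F(x)\in K,\quad \langle E(x),F(x)\rangle=0 .$$

Fix $\alpha>1$ throughout. The implicit Lagrangian of GNCP is $M_\alpha(x)=\psi(E(x),F(x))$, where

$$\psi(u,v)=\langle u,v\rangle+\frac1{2\alpha}\Big(\|(u-\alpha v)_+\|^2-\|u\|^2+\|(v-\alpha u)_+\|^2-\|v\|^2\Big)\tag{1}$$

and $z_+$ is the projection of $z$ onto $K$. Mangasarian and Solodov [14] introduced this function for the orthant with $E(x)=x$. It is nonnegative and its zeros are the solutions, but it may have other stationary points and local minimizers.

For the orthant, Yamashita and Fukushima excluded such points when $E(x)=x$ and $\nabla F$ is positive definite [20]. For general $E$, they did so under definiteness conditions involving two auxiliary matrices [19, Theorem 2.4]. Later work on the orthant gave $P$-matrix conditions and pointwise regularity conditions [2, 9, 10]. Tseng, Yamashita and Fukushima [18] treated closed convex cones, and nonsmooth mappings were studied through generalized derivatives in [12, 17].

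The closest work on symmetric cones is that of Kong, Tunçel and Xiu [11]. Like Facchinei and Kanzow [2], they characterize when a given stationary point is a solution. Such pointwise tests involve the function values at that point, and do not identify the Jacobians for which the conclusion always holds. The usual sufficient condition on the Jacobian is the Cartesian $P$-property of Chen and Qi [1], which on an irreducible cone amounts to positive definiteness.

Our aim is to replace these hypotheses by uniqueness of solutions. For $p,q\in V$, consider the shifted problem

$$[\text{GNCP}(p,q)]\qquad E(x)-p\in K,\quad F(x)-q\in K,\quad \langle E(x)-p,F(x)-q\rangle=0 .$$

We say that $(E,F)$ has *property (U)* on a set $\Omega$ if, for all $p$ and $q$, this problem has at most one solution in $\Omega$. For $E(x)=x$ and linear $F$, property (U) on $V$ is the globally uniquely solvable (GUS) property studied in [5, 7, 8]. We prove the following.

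- A stationary point of $M_\alpha$ solves GNCP if the derivatives of $E$ and $F$ at that point form a pair with property (U). They may be nonlinear directional derivatives, provided they are continuous (Theorem 2.1).
- A local minimizer of $M_\alpha$ solves GNCP if $(E,F)$ is continuous and has property (U) near that point (Theorem 2.2).
- Every linear pair without property (U) is the pair of Jacobians at a strict local minimizer that is not a solution, for suitable quadratic $E$ and $F$ (Theorem 3.1).

On the orthant, $\psi$ is separable, and the first result for differentiable mappings is essentially the known $P$-matrix condition. The contribution lies mainly in the nonpolyhedral cones. There property (U) gives no blockwise inequality of the kind used in the earlier proofs, and we use a degree argument with a scaling that varies from point to point.

We write $z_-=(-z)_+$, $K^\circ$ for the interior of $K$, and $\mathrm{Aut}(K)$ for its group of linear automorphisms, which is closed under transposition. The space $V$ carries a Jordan product $\circ$, with unit $e$ and rank $r$, for which $K$ is the cone of squares and each $L(b):z\mapsto b\circ z$ is self-adjoint. Put $P(b)=2L(b)^2-L(b\circ b)$. We use the following facts from [4, Chapters II–IV] and [8].

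**(J1)** Each $b\in V$ can be written as $\sum b_if_i$ in some Jordan frame $f_1,\dots,f_r$, and $\det b=\prod b_i$. The frame gives the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. On $V_{ij}=V_{ji}$, the operators $L(b)$ and $P(b)$ act as the scalars $(b_i+b_j)/2$ and $b_ib_j$.

**(J2)** For $a\in K^\circ$, $P(a)$ is a self-adjoint positive definite element of $\mathrm{Aut}(K)$. Moreover,
$$P(P(b)a)=P(b)P(a)P(b),\quad \det(P(a)z)=(\det a)^2\det z,\quad \exp L(b)=P(\exp(b/2)).$$

**(J3)** If $y,s\in K$ and $\langle y,s\rangle=0$, then $y\circ s=0$.

The component of $z$ in $V_{ij}$ is denoted by $z_{ij}$. For a partition of $\{1,\dots,r\}$ into possibly empty sets $J_1,J_2,J_3$, we let $V^{kl}$ be the sum of the $V_{ij}$ with $i\in J_k$ and $j\in J_l$. We also use the basic properties of the Brouwer degree [13]. In particular, a continuous injection between spaces of equal dimension is open and has local degree $\pm1$.

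## 2 Main Results

Define
$$C=\{(y,s)\in K\times K\mid\langle y,s\rangle=0\},\qquad D=C-C .$$
By Moreau's decomposition, $z\mapsto(z_+,z_-)$ is a bijection from $V$ onto $C$. Property (U) on $\Omega$ is equivalent to
$$x,x'\in\Omega,\quad \big(E(x)-E(x'),\,F(x)-F(x')\big)\in D\quad\Longrightarrow\quad x=x'.\tag{2}$$
Indeed, two solutions of one shifted problem give a difference in $D$. Conversely, if the difference is $c-c'$ with $c,c'\in C$, then both points solve the problem with $(p,q)=(E(x),F(x))-c$.

Our first lemma rearranges the known expression of $\psi$ as a difference of regularized gap functions (see [16] and [3, Chapter 10]). It uses the positive definite quadratic form
$$Q(p,q)=\frac\alpha2\big(\|p\|^2+\|q\|^2\big)-\langle p,q\rangle .$$

**Lemma 2.1** *(a) For all $u,v\in V$,*
$$\psi(u,v)=\min_{y,s\in K}\big\{\langle y,s\rangle+Q(u-y,v-s)\big\}.\tag{3}$$
*The minimizer $(y,s)$ is unique, and $p=u-y$ satisfies $(u-p,v-\alpha p)\in C$. In particular, $\psi\ge0$, with equality exactly on $C$.*

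*(b) The gradient of $\psi$ is Lipschitz continuous and vanishes exactly on $C$. The range of $(\nabla_v\psi,-\nabla_u\psi)$ is $D$.*

**Proof.** Completing squares shows that the expression in braces equals
$$\langle u,v\rangle-\frac{\|u\|^2+\|v\|^2}{2\alpha}+\frac\alpha2\|y-(u-v/\alpha)\|^2+\frac\alpha2\|s-(v-u/\alpha)\|^2 .$$
Its unique minimizer is $y=(u-v/\alpha)_+$, $s=(v-u/\alpha)_+$, and its minimum is (1). Put $\hat y=(u-\alpha v)_+$ and $\hat s=(v-\alpha u)_+$. Moreau's decomposition characterizes these four vectors by
$$\alpha u-v=\alpha y-\hat s,\qquad \alpha v-u=\alpha s-\hat y,\qquad (y,\hat s),(\hat y,s)\in C.\tag{4}$$
Hence $(u-p,v-\alpha p)=(y,\hat s)\in C$, which proves (a).

The gradient of $\frac12\|z_+\|^2$ is $z_+$. Thus $\nabla\psi$ is Lipschitz continuous, and (4) gives
$$\nabla_u\psi=v+\frac{\hat y-u}{\alpha}-\hat s=s-\hat s,\qquad \nabla_v\psi=y-\hat y .$$
Therefore $(\nabla_v\psi,-\nabla_u\psi)=(y,\hat s)-(\hat y,s)\in D$. As $\alpha>1$, any two elements of $C$ determine a unique $(u,v)$ through (4), so every element of $D$ occurs. If the gradient vanishes, then (4) gives $(u,v)=(y,s)\in C$. Conversely, points of $C$ minimize $\psi$. □

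Earlier arguments use the inequality $\langle\nabla_u\psi,\nabla_v\psi\rangle\ge0$, which follows from (b). We need a complete description of $D$. The use of cone automorphisms in the study of the GUS property goes back to Gowda and Sznajder [7].

**Lemma 2.2** *(a) For $g\in\mathrm{Aut}(K)$, the map $(\xi,\eta)\mapsto(g\xi,g^{-T}\eta)$ preserves $C$ and $D$. Moreover, $(-P(a)h,h)\in D$ for all $a\in K^\circ$ and $h\in V$.*

*(b) For any Jordan frame, any partition $J_1,J_2,J_3$ and any $d_k\in V^{kk}$, we have $(d_1+d_2,\,-d_2+d_3)\in D$.*

*(c) For each $(\xi,\eta)\in D$, there are $g\in\mathrm{Aut}(K)$, a Jordan frame and a partition such that $g\xi=\sum\xi_if_i$, $g^{-T}\eta=\sum\eta_if_i$ and*
$$\eta_i=0\ \ (i\in J_1),\qquad \eta_i=-\xi_i\ne0\ \ (i\in J_2),\qquad \xi_i=0\ne\eta_i\ \ (i\in J_3).$$

**Proof.** (a) The map preserves $K\times K$ and the inner product of the two components. For every $z$ we have $(-z,z)=(z_-,z_+)-(z_+,z_-)\in D$. Apply the map to this pair with $g=P(a^{1/2})$ and $z=gh$.

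(b) The $V^{kk}$ are mutually orthogonal subalgebras, and $(d_k)_\pm\in V^{kk}$. The given pair is therefore the following difference of elements of $C$:
$$\big((d_1)_++(d_2)_+,\ (d_2)_-+(d_3)_+\big)-\big((d_1)_-+(d_2)_-,\ (d_2)_++(d_3)_-\big).$$

(c) Write $(\xi,\eta)=(y',s')-(y'',s'')$ with both pairs in $C$, and put $y=y'+y''$ and $s=s'+s''$. We apply maps of the type in (a) to all these pairs simultaneously, without changing notation.

We first arrange that $y$ and $s$ share a Jordan frame. Scaling by a suitable $P(b)$ turns $y$ into an idempotent $c$. Let $V_1,V_{1/2},V_0$ be the eigenspaces of $L(c)$, and let $s^{(1)},s^{(1/2)},s^{(0)}$ be the components of $s$. Choose a frame with $c=\sum_{i\le k}f_i$ and $s^{(1)}=\sum_{i\le k}\sigma_if_i$. If $\sigma_i=0$, then (J3) gives $f_i\circ s=0$, so $s_{ij}=0$ for all $j$. Hence
$$z=-\sum_{i\le k<j,\ \sigma_i>0}s_{ij}/\sigma_i\in V_{1/2}$$
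satisfies $2z\circ s^{(1)}=-s^{(1/2)}$.

Consider $N=L(z)+2[L(z),L(c)]$, the generator of a Frobenius transformation [4, Chapter VI]. It belongs to the Lie algebra of $\mathrm{Aut}(K)$ by (J2). For $w\in V_\lambda$,
$$Nw=(1+2\lambda)\,z\circ w-2c\circ(z\circ w).$$
By the Peirce multiplication rules, $z\circ w$ lies in $V_{1/2}$ if $\lambda\in\{0,1\}$, and in $V_1+V_0$ if $\lambda=1/2$. Thus $N=2L(z)$ on $V_1$, $NV_{1/2}\subset V_0$ and $NV_0=0$. It follows that $N^Tc=0$ and that $\exp(N)s$ has no component in $V_{1/2}$. After applying $g=\exp(-N^T)$, we therefore have $y=\sum y_if_i$ and $s=\sum s_if_i$ in a common frame.

Let $J_1=\{i\mid s_i=0\}$, $J_2=\{i\mid y_i>0,\ s_i>0\}$ and $J_3=\{i\mid y_i=0<s_i\}$. A further scaling by some $P(b)$ gives $y_i=s_i$ on $J_2$. For $i\in J_3$, both $y'$ and $y''$ are orthogonal to $f_i$, so (J3) gives $\xi_{ij}=0$ for all $j$. Likewise $\eta_{ij}=0$ for $i\in J_1$ and all $j$. Also,
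$$y\circ\eta+s\circ\xi=2(y'\circ s'-y''\circ s'')=0,$$
that is,
$$(y_i+y_j)\eta_{ij}+(s_i+s_j)\xi_{ij}=0 .$$
This forces $\xi_{ij}=0$ on $J_1\times J_2$, $\eta_{ij}=0$ on $J_2\times J_3$, and $\eta_{ij}=-\xi_{ij}$ on $J_2\times J_2$. So $(\xi,\eta)$ has the form in (b). Finally, diagonalize each $d_k$ in $V^{kk}$, and move the indices of the zero eigenvalues of $d_2$ and $d_3$ to $J_1$. □

In the next two lemmas, $\Omega$ is a closed ball with center $\bar x$ on which $(E,F)$ is continuous and has property (U), and
$$\xi(x)=E(x)-E(\bar x),\qquad \eta(x)=F(x)-F(\bar x).$$

**Lemma 2.3** *Let $a:\Omega\to K^\circ$ and $T:\Omega\to GL(V)$ be continuous. Then*
$$\Phi(x)=T(x)\big(\xi(x)+P(a(x))\eta(x)\big)$$
*vanishes only at $\bar x$ and has degree $\pm1$ on $\Omega$ at $0$. In particular, $\Phi(\Omega)$ is a neighborhood of $0$.*

**Proof.** If $\Phi(x)=0$, then $(\xi(x),\eta(x))\in D$ by Lemma 2.2(a), and (2) gives $x=\bar x$. This holds for every choice of $a$ and $T$. Evaluating $a$ and $T$ at $\bar x+t(x-\bar x)$, $0\le t\le1$, therefore gives a homotopy without zeros on $\partial\Omega$. So we may take $a$ and $T$ constant. In that case $\Phi$ is injective, again by Lemma 2.2(a) and (2), and has degree $\pm1$. □

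The following lemma is the key to stationary points.

**Lemma 2.4** *Let $(\beta,-\gamma)\in D$ be nonzero. Then $\langle\gamma,\xi(x)\rangle+\langle\beta,\eta(x)\rangle<0$ for some $x\in\Omega$.*

**Proof.** Put $\ell(\xi,\eta)=\langle\gamma,\xi\rangle+\langle\beta,\eta\rangle$, and suppose that $\ell(\xi(x),\eta(x))\ge0$ on $\Omega$. For $g\in\mathrm{Aut}(K)$, replacing $(E,F,\beta,\gamma)$ by $(gE,g^{-T}F,g\beta,g^{-T}\gamma)$ preserves all the assumptions. By Lemma 2.2(c), we may thus assume that $\beta=\sum\beta_if_i$ and $\gamma=\sum\gamma_if_i$, with
$$\gamma_i=0\ \ (i\in J_1),\qquad \beta_i=\gamma_i\neq0\ \ (i\in J_2),\qquad \beta_i=0\ne\gamma_i\ \ (i\in J_3).\tag{5}$$

Let $c_k=\sum_{i\in J_k}f_i$ and, for $t>0$,
$$a_t=t^2c_1+c_2+t^{-1}c_3,\qquad R_t=(I+P(a_t))^{-1}P(a_t).$$
By (J1), $R_t$ converges as $t\to\infty$ to the self-adjoint operator $R$ that equals $1$ on $V^{11}+V^{12}+V^{13}$, $\frac12$ on $V^{22}$, and $0$ on $V^{23}+V^{33}$. The vector $w=\beta+\gamma$ satisfies $Rw=\beta$ and $(I-R)w=\gamma$. Hence $w\neq0$ and
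$$\ell(\xi,\eta)=\langle w,(I-R)\xi+R\eta\rangle.\tag{6}$$

The subspace on which $(I-R)\xi+R\eta=0$ need not lie in $D$. We deal with this by a second scaling that depends on $x$. Define
$$m(x)=\beta\circ\eta(x)-\gamma\circ\xi(x),\qquad G(x)=\exp\big(\varepsilon L(m(x))\big),$$
and omit the argument $x$ from now on. Expansion of the exponential gives, uniformly on $\Omega$,
$$\begin{aligned}\ell(G^{-1}\xi,G\eta)&=\ell(\xi,\eta)+\varepsilon\big(\langle\beta,m\circ\eta\rangle-\langle\gamma,m\circ\xi\rangle\big)+O(\varepsilon^2\|m\|^2)\\&=\ell(\xi,\eta)+\varepsilon\|m\|^2+O(\varepsilon^2\|m\|^2).\end{aligned}$$
By (6), we can fix $\varepsilon>0$ so small that the mapping $\Phi=(I-R)G^{-1}\xi+RG\eta$ satisfies
$$\langle w,\Phi\rangle\ge\frac\varepsilon2\|m\|^2\qquad\text{on }\Omega.\tag{7}$$

We claim that $\Phi$ vanishes only at $\bar x$. At a zero of $\Phi$, (7) gives $m=0$. Hence $G=I$ and $(I-R)\xi+R\eta=0$. The equation $m=0$ reads
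$$(\beta_i+\beta_j)\eta_{ij}=(\gamma_i+\gamma_j)\xi_{ij}.$$
We combine these equations with (5).

Case 1: $i\in J_1$ and $j\in J_2\cup J_3$. Here $\eta_{ij}=0$ and $\gamma_i+\gamma_j\ne0$, so $\xi_{ij}=0$.

Case 2: $i\in J_2$ and $j\in J_3$. Here $\xi_{ij}=0$ and $\beta_i+\beta_j\ne0$, so $\eta_{ij}=0$.

Case 3: $i,j\in J_k$. For $k=1,2,3$ we have, respectively, $\eta_{ij}=0$, $\eta_{ij}=-\xi_{ij}$ and $\xi_{ij}=0$.

Lemma 2.2(b) now shows that $(\xi,\eta)\in D$, and the claim follows from (2).

By (7), $(1-\theta)\Phi+\theta w$ has no zero for $0<\theta\le1$. Together with the claim, this shows that $\Phi$ has degree $0$ on $\Omega$. On the other hand, $\Phi$ is the uniform limit of
$$\Phi_t=(I-R_t)G^{-1}\xi+R_tG\eta=(I+P(a_t))^{-1}G^{-1}\big(\xi+P(Ga_t)\eta\big),$$
where we used $GP(a_t)G=P(Ga_t)$ from (J2). Each $\Phi_t$ has degree $\pm1$ by Lemma 2.3. Since $\Phi$ has no zero on $\partial\Omega$, the degrees of $\Phi$ and $\Phi_t$ agree for large $t$. This is a contradiction. □

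We call $\bar x$ *stationary* for $M_\alpha$ if
$$\liminf_{t\downarrow0}\frac{M_\alpha(\bar x+th)-M_\alpha(\bar x)}t\ge0\qquad\text{for all }h\in V.$$
For differentiable $E$ and $F$, this means $\nabla M_\alpha(\bar x)=0$. A pair of continuous mappings $E^0,F^0:V\to V$ is a *tangent pair* at $\bar x$ if, for some sequence $t_k\downarrow0$ and all $h$,
$$\frac{E(\bar x+t_kh)-E(\bar x)}{t_k}\to E^0(h),\qquad \frac{F(\bar x+t_kh)-F(\bar x)}{t_k}\to F^0(h).$$
Jacobians and continuous directional derivatives are examples. Locally Lipschitz mappings always have a tangent pair, by the Arzelà–Ascoli theorem.

**Theorem 2.1** *Let $\bar x$ be a stationary point of $M_\alpha$. If some tangent pair of $(E,F)$ at $\bar x$ has property (U) on $V$, then $\bar x$ solves GNCP. In particular, this holds if $E$ and $F$ are differentiable at $\bar x$ and $(\nabla E(\bar x),\nabla F(\bar x))$ has property (U) on $V$.*

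**Proof.** Suppose that $\bar x$ is not a solution. Let $\gamma=\nabla_u\psi$ and $\beta=\nabla_v\psi$, evaluated at $(E(\bar x),F(\bar x))$. By Lemma 2.1(b), $(\beta,-\gamma)$ is a nonzero element of $D$. Stationarity and the differentiability of $\psi$ give, for every $h$,
$$\langle\gamma,E^0(h)\rangle+\langle\beta,F^0(h)\rangle=\lim_{k\to\infty}\frac{M_\alpha(\bar x+t_kh)-M_\alpha(\bar x)}{t_k}\ge0 .$$
Since $E^0(0)=F^0(0)=0$, this contradicts Lemma 2.4 applied to $(E^0,F^0)$ on the unit ball. □

Property (U) for $(E,F)$ itself does not exclude other stationary points. Adapting an example in [20], take $K=[0,\infty)$, $E(x)=x$ and $F(x)=(x-2\alpha)^3+1$. Near $x=2\alpha$ we have $M_\alpha=\frac{\alpha^2-1}{2\alpha}F^2$, so this point is stationary without being a solution. The next theorem shows that such a point is never a local minimizer.

**Theorem 2.2** *Let $\bar x$ be a local minimizer of $M_\alpha$. If $(E,F)$ is continuous and has property (U) on a neighborhood of $\bar x$, then $\bar x$ solves GNCP.*

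**Proof.** Choose a closed ball $\Omega$ about $\bar x$ on which the assumptions hold and $M_\alpha\ge M_\alpha(\bar x)$. Let $(\bar y,\bar s)$ be the minimizer in (3) at $(E(\bar x),F(\bar x))$, and put
$$\bar p=E(\bar x)-\bar y,\quad \bar q=F(\bar x)-\bar s,\quad Y(x)=E(x)-\bar p,\quad S(x)=F(x)-\bar q .$$

*Step 1.* We show that, for $x\in\Omega$,
$$Y(x),S(x)\in K,\quad \langle Y(x),S(x)\rangle\le\langle\bar y,\bar s\rangle\quad\Longrightarrow\quad x=\bar x.\tag{8}$$
For such an $x$, (3) gives
$$M_\alpha(\bar x)\le M_\alpha(x)\le\langle Y(x),S(x)\rangle+Q(\bar p,\bar q)\le M_\alpha(\bar x).$$
So $(Y(x),S(x))$ is the minimizer in (3) at $(E(x),F(x))$. By Lemma 2.1(a), both $x$ and $\bar x$ solve $\text{GNCP}(\bar p,\alpha\bar p)$. Property (U) gives $x=\bar x$.

*Step 2.* We show that $\langle\bar y,\bar s\rangle=0$. For $0<\mu<1$, let $Y_\mu=Y+\mu e$, $S_\mu=S+\mu e$ and
$$\varphi_\mu(x)=\langle Y_\mu(x),S_\mu(x)\rangle-\mu\log\big(\det Y_\mu(x)\det S_\mu(x)\big).$$
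The domain of $\varphi_\mu$ is $\Omega_\mu=\{x\in\Omega\mid Y_\mu(x),S_\mu(x)\in K^\circ\}$, which contains $\bar x$. On $\Omega_\mu$ the logarithm is bounded above by a constant $\kappa$ independent of $\mu$. Also, $\varphi_\mu(x)\to\infty$ as $x$ approaches a point of $\Omega\setminus\Omega_\mu$. Hence $\varphi_\mu$ has a minimizer $x_\mu\in\Omega_\mu$.

Put $y_\mu=Y_\mu(x_\mu)$ and $s_\mu=S_\mu(x_\mu)$. Both determinants at $\bar x$ are at least $\mu^r$, so $\varphi_\mu(x_\mu)\le\varphi_\mu(\bar x)$ yields
$$\langle y_\mu,s_\mu\rangle\le\langle\bar y+\mu e,\bar s+\mu e\rangle-2r\mu\log\mu+\kappa\mu .$$
Every cluster point of $x_\mu$ as $\mu\to0$ therefore satisfies the premise of (8), and so $x_\mu\to\bar x$. For small $\mu$, the set $\Omega_\mu$ thus contains a closed ball $\Omega'$ about $x_\mu$.

For $x\in\Omega'$, take the Nesterov–Todd scaling point [15] of the moving vector $Y_\mu(x)$ and the fixed vector $s_\mu$:
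$$a(x)=P(s_\mu^{-1/2})\big(P(s_\mu^{1/2})Y_\mu(x)\big)^{1/2}\in K^\circ .$$
It is continuous in $x$, and $P(a(x))s_\mu=Y_\mu(x)$ by (J2). Consequently
$$E(x)-E(x_\mu)+P(a(x))\big(F(x)-F(x_\mu)\big)=P(a(x))S_\mu(x)-y_\mu .$$
By Lemma 2.3, for every $t$ near $1$ this expression equals $(t-1)y_\mu$ at some $x\in\Omega'$. At that point,
$$Y_\mu(x)=P(a(x))s_\mu,\qquad S_\mu(x)=tP(a(x))^{-1}y_\mu .$$
The scaling cancels both in the inner product and in the product of determinants. Hence
$$0\le\varphi_\mu(x)-\varphi_\mu(x_\mu)=(t-1)\langle y_\mu,s_\mu\rangle-r\mu\log t .$$
As this holds on both sides of $t=1$, we obtain $\langle y_\mu,s_\mu\rangle=r\mu$. Letting $\mu\to0$ gives $\langle\bar y,\bar s\rangle=0$.

*Step 3.* By Step 2, $M_\alpha(\bar x)=Q(\bar p,\bar q)$. The continuous mapping
$$(x,z)\mapsto(E(x)-z_+,\ F(x)-z_-)$$
is injective on $\Omega\times V$ by property (U), and it sends $(\bar x,\bar y-\bar s)$ to $(\bar p,\bar q)$. Its image is a neighborhood of $(\bar p,\bar q)$, and so contains $t(\bar p,\bar q)$ for some $t\in(0,1)$. For the corresponding $x\in\Omega$, (3) gives
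$$Q(\bar p,\bar q)\le M_\alpha(x)\le t^2Q(\bar p,\bar q).$$
Therefore $M_\alpha(\bar x)=0$. □

For strict local minimizers, the conclusion passes to limits.

**Corollary 2.1** *Let $\bar x$ be a strict local minimizer of $M_\alpha$. Suppose that, on a closed ball about $\bar x$, $(E,F)$ is a uniform limit of continuous pairs with property (U). Then $\bar x$ solves GNCP.*

**Proof.** Shrink the ball so that $\bar x$ is the only minimizer of $M_\alpha$ on it. The implicit Lagrangians of the approximating pairs converge uniformly, so their minimizers on the ball converge to $\bar x$. These minimizers are eventually interior, and then have value zero by Theorem 2.2. Hence $M_\alpha(\bar x)=0$. □

We close this section by comparing property (U) with the Cartesian $P$-property. If $K$ is a product of symmetric cones, every $(\xi,\eta)\in D$ has a nonpositive inner product in each factor. So the Cartesian $P$-property implies (2).

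The converse fails. Let $K$ be the positive semidefinite cone, $E(X)=X$ and $F(X)=HXH^T+X_0$, where $H$ is positive definite but need not be symmetric. Unique solvability is known here (see [6]) and can be checked as follows. If $(X,HXH^T)\in D$, Lemma 2.2(c) gives a nonsingular $W$ such that
$$\Lambda=WXW^T\qquad\text{and}\qquad\Lambda'=W^{-T}HXH^TW^{-1}$$
are diagonal, with $\Lambda_{ii}\Lambda'_{ii}\le0$. The matrix $\tilde H=W^{-T}HW^{-1}$ satisfies $\tilde H^{-1}\Lambda'=\Lambda\tilde H^T$. Both $\tilde H$ and $\tilde H^{-1}$ have positive diagonals, so $\Lambda=0$ and $X=0$.

By Theorem 2.1, all stationary points of $M_\alpha$ are therefore solutions. Yet $F$ need not even be monotone. If $H$ is the plane rotation by $\pi/3$ and $X=\mathrm{diag}(1,-1)$, then $\langle X,HXH^T\rangle=-1$.

## 3 Necessity of the Uniqueness Condition

We now show that the condition on the Jacobians in Theorem 2.1 cannot be weakened, even if one only wants to exclude strict local minimizers.

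**Theorem 3.1** *For linear mappings $A,B:V\to V$, the following are equivalent:*

*(a) $(A,B)$ has property (U) on $V$.*

*(b) For all $E$ and $F$, every stationary point $\bar x$ of $M_\alpha$ at which $E$ and $F$ are differentiable, with $\nabla E(\bar x)=A$ and $\nabla F(\bar x)=B$, solves GNCP.*

*(c) For all quadratic $E$ and $F$, every strict local minimizer $\bar x$ of $M_\alpha$ with $\nabla E(\bar x)=A$ and $\nabla F(\bar x)=B$ solves GNCP.*

*(d) $A^T\gamma+B^T\beta\ne0$ for every nonzero $(\beta,-\gamma)\in D$.*

*If these conditions fail, then (b) already fails for affine $E$ and $F$.*

**Proof.** Theorem 2.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (d) fails for some $(\beta,-\gamma)$. By Lemma 2.1(b), there is $(u,v)\notin C$ with $\nabla\psi(u,v)=(\gamma,\beta)$. Fix $\bar x$, write $h=x-\bar x$, and define
$$E(x)=u+Ah+\lambda\|h\|^2\gamma,\qquad F(x)=v+Bh+\lambda\|h\|^2\beta .$$
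Then $\bar x$ is stationary and is not a solution. Taking $\lambda=0$ proves the last assertion of the theorem. If $\rho$ is a Lipschitz constant of $\nabla\psi$, then
$$M_\alpha(x)-M_\alpha(\bar x)\ge\Big(\lambda\big(\|\beta\|^2+\|\gamma\|^2\big)-\frac\rho2\big(\|A\|^2+\|B\|^2\big)\Big)\|h\|^2-O(\|h\|^3).$$
For large $\lambda$, the point $\bar x$ is a strict local minimizer. Thus (c) implies (d).

Finally, assume (d). The subspace $\mathcal N=\{(\xi,\eta)\mid B^T\xi=A^T\eta\}$ then meets $D$ only at $0$. Since $D$ contains the $n$-dimensional subspace $\{(-h,h)\mid h\in V\}$, we have $\dim\mathcal N\le n$. But $\mathcal N$ is the orthogonal complement of $\{(Bh,-Ah)\mid h\in V\}$. Hence $\dim\mathcal N=n$, and $h\mapsto(Ah,Bh)$ is injective.

Let $(\tilde E,\tilde F)$ be a linear bijection from $V$ onto $\mathcal N$. It has property (U) by (2). If (a) failed, some $(Ah,Bh)$ would be a nonzero element of $D$. With $\beta=Ah$ and $\gamma=-Bh$, we would then have
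$$\langle\gamma,\tilde E(x)\rangle+\langle\beta,\tilde F(x)\rangle=\langle h,A^T\tilde F(x)-B^T\tilde E(x)\rangle=0$$
for all $x$, contrary to Lemma 2.4. Thus (d) implies (a). □

On the orthant, $D=\{(\xi,\eta)\mid\xi_i\eta_i\le0\text{ for all }i\}$, and the auxiliary matrices of [19, Theorem 2.4] serve to verify condition (d). That theorem is therefore contained in Theorem 3.1. For linear problems we obtain a complete answer.

**Corollary 3.1** *Let $E(x)=x$ and $F(x)=Bx+q$, with $B$ linear. All stationary points of $M_\alpha$ are solutions for every $q$ if and only if $B$ has the GUS property, that is, GNCP has exactly one solution for every $q$.*

**Proof.** A shift of $E$ can be absorbed by translating $x$. By Theorem 3.1, the first condition is thus equivalent to the existence of at most one solution for every $q$. This means that $z\mapsto z_--Bz_+$ is injective. That mapping is continuous and positively homogeneous, so if it is injective, it is open and hence onto. □

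In particular, the $P$-property of [5, 8] is not sufficient. On the positive semidefinite cone, the Lyapunov mapping $X\mapsto HX+XH^T$ has the $P$-property exactly when $H$ is positive stable. It has the GUS property exactly when $H$ is also positive semidefinite [5]. So every positive stable $H$ that is not positive semidefinite produces, for some $q$, a stationary point that is not a solution.

## 4 Conclusion

For every symmetric cone and every $\alpha>1$, we have determined the pairs of Jacobians that force a stationary point of the implicit Lagrangian to solve GNCP. They are exactly the pairs whose linear complementarity problems have at most one solution for all constant terms. For continuous mappings, the same uniqueness property of the nonlinear problem forces local minimizers to be solutions, although we do not claim that it is necessary for an individual nonlinear pair. The proofs rely on the scalings $P(a)$ and do not cover nonsymmetric cones.
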